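# Squared cuts and provably near-optimal generalized mean field inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An autonomous variational algorithm must choose a tractable family and then solve a nonconvex problem over it. We show that for posterior distributions both steps can be done efficiently, with a multiplicative guarantee, at every temperature. Suppose that the variables on the borders of the clusters are observed with noise. We give a convex program whose solution factorizes over the clusters. Its symmetrized KL divergence from the posterior, averaged over the evidence, is at most 24 times the sum of the *squared* couplings across the cut, measured in units of the noise. The sizes of the clusters and the potentials inside them are arbitrary. For pairwise models with bounded interaction per node we prove a matching lower bound for every clustering. For these models we obtain polynomial-time algorithms whose expected error is within a constant factor of that of the best tree-structured approximation, and within $O(\log m)$ of that of the best approximation with clusters of size $m=O(\log n)$. For adversarial evidence, even a factor $n^{1-\epsilon}$ is NP-hard.

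## 1 Introduction

Can an inference algorithm choose its own variational approximation and guarantee that no other choice would have been much better? Structured mean field methods (Saul and Jordan, 1996, Wiegerinck, 2000) face two obstacles. The error of a tractable family is defined through the intractable posterior, so families are hard to compare. Within one family the objective is nonconvex (Bouchard-Côté and Jordan, 2009), so its best member may never be found.

Xing, Jordan and Russell (2004) addressed the first obstacle for *generalized mean field* (GMF) approximations, which are products over disjoint clusters. They bounded the error by the total absolute weight of the potentials that are cut, and proposed to choose clusters by minimum cut. They also noted a competing intuition: a large cut made of many weak edges should be harmless, because the field across it concentrates. They asked for a criterion that captures both effects and is cheaper to optimize than inference itself.

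Later theory has mostly concerned singleton clusters. For an Ising model with $n$ spins and coupling matrix $J$, work of Basak and Mukherjee (2017) and Jain et al. (2018, 2019) led to the error bound $O(\sqrt n\|J\|_F)$ of Augeri (2021) and the Schatten-norm bounds of Eldan (2020). These hold for all external fields, but they do not supply a polynomial-time algorithm. The closest result to ours is that of Lacker et al. (2024), who bound the error by a sum of squared couplings for strongly log-concave distributions. Sheng et al. (2025) treat star-shaped approximations, also under log-concavity. Cosson and Shah (2021) give approximation ratios for the log partition function itself. We know of no earlier algorithm that approximates the optimal *error*, over structure and parameters, without a convexity or weak-coupling assumption.

In this paper we use the fact that the target of inference is a posterior, and we average over evidence drawn from the model. This removes both obstacles. The evidence provides a point around which the cut potentials can be linearized, which leads to a convex program. The error of its solution is bounded by the squared cut (Theorem 1), and for pairwise models with bounded interaction per node no GMF approximation does better by more than a constant factor (Theorem 2). The same is true of subgraphs of bounded treewidth (Theorem 3). Choosing the structure then becomes a graph problem, and we obtain a guarantee for the whole procedure (Theorem 4).

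Several ingredients are borrowed. That observations weaken correlations is the idea behind the pinning lemma (Montanari, 2008) and Eldan's decomposition, which El Alaoui and Montanari (2022) derive by comparison with an unbiased estimator. Squared couplings appear in the expansion of Plefka (1982). We use the decoupling proof of the Hanson–Wright inequality (Rudelson and Vershynin, 2013) and the partitioning method of Lee (2017).

## 2 The anchored GMF algorithm

Let $X=(X_1,\dots,X_n)$ be the hidden variables, $y$ the evidence, and $\mathcal C=\{C_a\}$ a disjoint clustering. We write the posterior as

$$p_y(x)\propto\prod_a f_a(x_{C_a},y)\,\exp\Big\{\sum_{ij\in\mathrm{cut}}\phi_i(x_i)^t\theta_{ij}\phi_j(x_j)+R(x,y)\Big\}.\tag{1}$$

The sum is over unordered pairs in different clusters. The $\phi_i$ are bounded feature vectors, and the matrices $\theta_{ij}$ do not depend on $y$. Indicator features give arbitrary tabular potentials. The factors $f_a\ge0$ are unrestricted, and may contain hard constraints and cliques of any order. The remainder $R$, bounded in $x$, collects any other cross-border potentials and is zero when all of them are pairwise. State spaces may be continuous, in which case sums over $x$ are integrals. We write $\mathbb E$ for expectation under the joint law of $(X,y)$, $\langle\cdot\rangle_q$ for expectation under $q$, $\|\cdot\|$ for the operator norm, and $\operatorname{osc}f=\sup f-\inf f$.

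**Observation assumption.** *For each endpoint $i$ of a cut edge there is an estimate $\hat\phi_i(y)$ such that, given $X$, the errors $N_i=\hat\phi_i(y)-\phi_i(X_i)$ are independent and*

$$\mathbb E[e^{u^tN_i}\mid X]\le e^{\sigma_i^2|u|^2/2}\quad\text{for all }u.\tag{2}$$

The $\sigma_i>0$ may be arbitrarily large, and interior nodes need not be observed. Table 1 gives examples for spins $\phi_i(x_i)=x_i=\pm1$ observed independently. The last two rows follow from Hoeffding's lemma.

Table 1: Observation channels

| Channel | $\hat\phi_i$ | $\sigma_i$ |
|---|---|---|
| additive Gaussian noise of variance $\sigma^2$ | $y_i$ | $\sigma$ |
| flip with probability $\epsilon<1/2$ | $y_i/(1-2\epsilon)$ | $1/(1-2\epsilon)$ |
| reveal with probability $\rho$, else output 0 | $y_i/\rho$ | $1/(2\rho)$ |

More generally, (2) holds for any channel on $s$ states whose $s$ output laws are linearly independent. Indeed, the map $f\mapsto(\mathbb E[f(y_i)\mid X_i=x])_x$ then takes bounded functions onto $\mathbb R^s$, so bounded unbiased estimates exist.

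We define the affinities and the *squared cut* by

$$w_{ij}=\sigma_i^2\sigma_j^2\|\theta_{ij}\|_F^2,\qquad W=W(\mathcal C)=\sum_{ij\in\mathrm{cut}}w_{ij}.$$

Stack the vectors $\phi_i/\sigma_i$ into $\phi$ and the vectors $\hat\phi_i/\sigma_i$ into $\hat\phi$, and put $z=\phi(x)-\hat\phi(y)$. Let $J$ be the symmetric matrix with blocks $\sigma_i\sigma_j\theta_{ij}$ on cut pairs and zeros elsewhere. The sum in (1) is then $\frac12\phi^tJ\phi$, and $\|J\|_F^2=2W$. Let $D$ be the block-diagonal part of $J^2$, with one block per cluster, and set

$$M=2(J^2+D)\succeq0.$$

Ordinary GMF applies the mean field $J\langle\phi\rangle_q$ to the clusters. The *anchored GMF algorithm* applies $J\hat\phi$ together with a correction. Starting from $b=0$, it repeats

$$q_b(x)\propto\prod_af_a(x_{C_a},y)\exp\{\phi^t(J\hat\phi-2Mb)\},\qquad b\leftarrow(1-\eta)b+\eta\langle z\rangle_{q_b}.\tag{3}$$

Here $\eta=1/(1+2\|M\|\Gamma)$ and $\Gamma=\max_a\sup_x|\phi_{C_a}(x)|^2$. Each $q_b$ is a product over clusters. A step requires one exact inference in each cluster with modified singleton potentials, just as a GMF sweep does.

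**Proposition 1 (convergence)**: *Iteration (3) is gradient descent on a strongly convex function. For every $y$, its iterates $q^{(t)}$ converge to a distribution $q_y=q_{b^*}$ with $b^*=\langle z\rangle_{q_y}$, and on their common support*

$$|\log(q^{(t)}/q_y)|\le4\|M\|\sup_x|z|^2\,(1-\eta)^t.$$

## 3 Bounds on the approximation error

We measure error by $\Delta(q,p)=\mathrm{KL}(q\|p)+\mathrm{KL}(p\|q)$.

**Theorem 1 (squared-cut bound)**: *Under the observation assumption, if $\operatorname{osc}R(\cdot,y)\le\omega$ for all $y$, then*

$$\mathbb E\,\Delta(q_y,p_y)\le24W+2\omega.\tag{4}$$

*Moreover, for $t>0$, with probability at least $1-3e^{-t}$,*

$$\Delta(q_y,p_y)\le80W+2\omega+(2+64\|J\|^2)\,t.$$

Proposition 1 and Theorem 1 are proved in Appendix A. The theorem places no condition on the strength of any coupling, inside or across clusters. Placing every cut potential in $R$ gives a bound of the linear kind proved by Xing et al. (2004), and each edge may be charged in whichever way is cheaper.

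Both directions of the divergence are useful. The first is the gap in the variational lower bound on the log partition function, and ordinary GMF updates started from $q_y$ can only reduce it. The second dominates the sum of the divergences of the cluster marginals. By Pinsker's inequality, the squared total variation errors of all cluster marginals therefore sum to at most $12W+\omega$ in expectation.

For the converse, consider a pairwise model with $s$ states per node, each node observed through its own channel:

$$p_y(x)\propto\exp\Big\{\sum_ih_i(x_i)+\sum_{i<j}\theta_{ij}(x_i,x_j)\Big\},\qquad h_i=\theta_i+\log P(y_i\mid\cdot).\tag{5}$$

By adjusting the singleton potentials $\theta_i$, we make the rows and columns of every table $\theta_{ij}$ sum to zero. The model has *width* at most $\lambda$ if $\operatorname{osc}\theta_i\le\lambda$ and $\sum_j\max|\theta_{ij}|\le\lambda$ for all $i$. This covers bounded-degree graphs, and dense graphs with mean-field scaling, at any fixed temperature. A distribution *factorizes on a graph* $H$ if it is a product of functions on the cliques of $H$.

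**Theorem 2 (lower bound)**: *Let (5) have width at most $\lambda$. Fix any $y$, let $U=\{i:\operatorname{osc}h_i\le\lambda\}$, and put $c=e^{-12\lambda}/(4s^6(1+\lambda)^2)$. Every product $q$ over a clustering satisfies*

$$\mathrm{KL}(q\|p_y)\ge c\sum_{ij\in\mathrm{cut},\ i,j\in U}\|\theta_{ij}\|_F^2.$$

*Every $q$ that factorizes on a graph $H$ of treewidth at most $k$, where $k\ge1$, satisfies*

$$\mathrm{KL}(q\|p_y)\ge\frac{c}{e^2(k+1)^2}\sum_{ij\notin H,\ i,j\in U}\|\theta_{ij}\|_F^2.$$

The proof is in Appendix B. Call a channel *regular* if its transition matrix is finite, has positive entries and has linearly independent rows. For a fixed regular channel we may enlarge $\lambda$ so that $U$ contains every node for every $y$. The two theorems then give

$$\mathbb E\min_{q\text{ product over }\mathcal C}\mathrm{KL}(q\|p_y)=\Theta\Big(\sum_{ij\in\mathrm{cut}}\|\theta_{ij}\|_F^2\Big)\tag{6}$$

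for every model of width at most $\lambda$ and every clustering. The constants depend only on $s$, $\lambda$ and the channel. Equation (6) also holds for the Gaussian channel and for the last channel of Table 1 with $\rho<1$. There, given $X$, nodes fall in $U$ independently with probability bounded below.

Thus the squared cut is the criterion that Xing et al. asked for. It is small for sparse cuts and for large cuts of weak edges, and it equals the expected optimal error up to constants.

## 4 Structure selection via graph partitioning

### 4.1 Connected tractable subgraphs

Xing et al. also suggested joining the clusters by a tree. We treat all subgraphs of bounded treewidth. For a graph $H$ on the nodes, put $W(H)=\sum_{ij\notin H}w_{ij}$, and let $\bar w=\max_i\sum_jw_{ij}$.

**Theorem 3 (bounded treewidth)**: *Suppose that every node of (5) satisfies the observation assumption. Given $H$ and a tree decomposition of width $k$, one can set up in polynomial time an instance of (3) whose iterates factorize on $H$ and whose limit satisfies*

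$$\mathbb E\,\Delta(q_y,p_y)\le28\big(1+512(k+1)\bar w\big)\,W(H).$$

The proof is in Appendix C. With Theorem 2, it extends (6) to every subgraph of bounded treewidth.

### 4.2 Relaxation and rounding

Among trees, $W(H)$ is minimized by a maximum spanning tree. For clusters of size at most $m$, we use a weighted form of the method of Lee (2017), which rests on the rounding of Calinescu et al. (2005).

- Minimize $\sum w_{ij}d_{ij}$ over pseudometrics $d$ with values in $[0,1]$ such that $\sum_j(1-d_{ij})\le m$ for all $i$. This is a linear program.
- Draw a radius $r$ uniformly from $[\frac18,\frac14]$ and order the nodes at random. Assign each node to the first node within distance $r$ of it.
- Split each resulting group optimally into clusters of size at most $m$, by dynamic programming over subsets.

### 4.3 A guarantee for autonomous inference

Let $\mathrm{OPT}_{\rm tree}(y)$ be the minimum of $\mathrm{KL}(q\|p_y)$ over all trees and all $q$ that factorize on them. Let $\mathrm{OPT}_m(y)$ be the minimum over all clusterings with cluster size at most $m$ and all products over them.

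**Theorem 4 (near-optimal autonomous inference)**: *Fix $s$, $\lambda$ and a regular channel. There is a constant $C$ such that the following holds for every pairwise model of width at most $\lambda$, on any graph.*

*(a) A polynomial-time algorithm outputs a tree-structured $\hat q_y$ with*

$$\mathbb E\,\Delta(\hat q_y,p_y)\le C\min_{y'}\mathrm{OPT}_{\rm tree}(y').$$

*(b) For every $m$, a randomized algorithm running in $2^{O(m)}$ times polynomial time outputs a product $\hat q_y$ over clusters of size at most $m$ with*

$$\mathbb E\,\Delta(\hat q_y,p_y)\le C\log(2m)\min_{y'}\mathrm{OPT}_m(y').$$

Time counts arithmetic operations, including exponentials, and the expectation in (b) includes the rounding. The proof is in Appendix D.

The competitor may choose its structure after seeing the evidence and may use unlimited computation. Our structure is chosen once, from the couplings alone. Part (a) is a variational counterpart of the theorem of Chow and Liu (1968). Their tree minimizes $\mathrm{KL}(p\|q)$, but finding it requires the pairwise marginals of $p$, which are what inference is meant to compute.

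## 5 Examples and limits

Unless stated otherwise, the examples use spins observed with flip probability $\frac14$, so that $\sigma=2$.

### 5.1 Linear versus squared weights

Take two cliques of even size $m$ with couplings $1/m$ and no fields. Join them by a perfect matching with couplings $\frac14$, and consider partitions into two clusters of size $m$. A partition that exchanges $k\le m/2$ nodes between the cliques has linear cut weight at least

$$2k(m-k)/m+(m-2k)/4\ge m/4+k/2.$$

The coupling-weighted minimum cut favored by Xing et al. therefore severs the matching. By Theorem 2 its error is $\Omega(m)$ for every $y$. A partition that keeps matched pairs together has $W=\sigma^4/2$, so its expected error is $O(1)$. Linear weights can thus lose a factor of order $n$.

### 5.2 Dense graphs, coupled chains and regression

On a $d$-regular graph with couplings $\pm\beta/d$, singleton clusters have expected error $\Theta(n/d)$ for every fixed $\beta>0$. Augeri's bound, which holds for all evidence, is $O(n/\sqrt d)$.

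Next take $d$ hidden chains of length $T$ with arbitrary transition potentials. At each time, couple every pair of chains with strength at most $\beta/d$. With chains as clusters, the linear bound is $O(\beta dT)$. Theorem 1 gives $12\sigma^4\beta^2T$, whatever the number of chains and however slowly they mix.

Finally, let $y=AX+\xi$, where $\xi$ is standard Gaussian and $A^tA\succeq\kappa I$. Let the prior be any compactly supported product over clusters. Add to the least-squares estimate an independent centered Gaussian vector of covariance $\kappa^{-1}I-(A^tA)^{-1}$, and include that vector in the evidence. The posterior is unchanged, and (2) holds with $\sigma_i^2=1/\kappa$. The expected error is at most $24\kappa^{-2}\sum_{\rm cut}(A^tA)_{ij}^2$. This has the form of the regression bound of Lacker et al. (2024), on average over $y$ and without log-concavity.

### 5.3 Adversarial evidence

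The average in Theorem 1 is necessary. Take two clusters of even size $m$, each constrained to have equal spins, and couple all cross pairs with strength $m^{-2}$. Then $W=\sigma^4m^{-2}$. If the evidence is balanced in each cluster, the posterior of the two common spins is proportional to $e^{xx'}$. Its GMF error is a positive constant independent of $m$.

The average in Theorem 4 is necessary too, by a standard blow-up of Max-Cut.

**Proposition 2 (hardness)**: *There is a $\lambda$ such that, for every $\epsilon>0$, the following task is NP-hard. The input is an Ising model of width at most $\lambda$ and evidence $y$ with $\mathrm{OPT}_1(y)\le n^\epsilon$. The output is a distribution $q$, tree-structured or a product of explicitly tabulated clusters, with $\mathrm{KL}(q\|p_y)\le n$.*

The proof is in Appendix E.

## 6 Discussion

We have shown that, for pairwise models of bounded width with noisy evidence, choosing a variational structure reduces to a cut problem with squared weights, and fitting it reduces to a convex program. Each reduction loses only a constant factor.

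Several questions remain. The constant in Theorem 1 is absolute, but those in Theorems 2 and 4 are exponential in the width. Strong fields can freeze a variable and make its edges free to cut, so better constants will need affinities that reflect posterior variances. Cut cliques of order three or more are still charged linearly, as are cut edges with an unobserved endpoint. Finally, the guarantees concern evidence drawn from the model, and we have not evaluated the algorithm on data.

## A Proof of the squared-cut bound

**Proof of Proposition 1.** Define

$$g(v)=\tfrac12|v|^2+\tfrac12\log\sum_x\prod_af_a\exp\{\phi^tJ\hat\phi-2v^tM^{1/2}z\}.$$

Its gradient is $v-M^{1/2}\langle z\rangle$ and its Hessian is $I+2M^{1/2}\operatorname{Cov}(\phi)M^{1/2}$, with moments taken under the normalized summand. That distribution is a product over clusters, so $\operatorname{Cov}(\phi)\preceq\Gamma I$. The Hessian therefore lies between $I$ and $\eta^{-1}I$.

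With $v=M^{1/2}b$, iteration (3) reads $v\leftarrow v-\eta\nabla g(v)$, which is a contraction with factor $1-\eta$. The minimizer has the form $v^*=M^{1/2}b^*$ with $b^*=\langle z\rangle_{q_{b^*}}$, so $|v^*|\le\|M\|^{1/2}\sup|z|$. Finally, $|\log(q^{(t)}/q_y)|$ is at most the oscillation of $2(v_t-v^*)^tM^{1/2}z$. ∎

Let $N=\hat\phi(y)-\phi(X)$. Given $X$, its node blocks are independent and satisfy (2) with $\sigma_i=1$. In particular, they are centered and have covariance at most $I$. Since $X$ has law $p_y$ given $y$, every even function $G$ satisfies

$$\mathbb E\langle G(z)\rangle_{p_y}=\mathbb E\,G(N).\tag{7}$$

Write $P_S$ for the projection onto the coordinates of a node set $S$.

**Lemma 1.** *If $\|B\|\le\frac34$, then $\log\mathbb Ee^{|BN|^2/2}\le\|B\|_F^2$. If also $B=P_SBP_{S^c}$, then $\log\mathbb Ee^{N^tBN}\le\|B\|_F^2$.*

**Proof.** Condition on $X$. Let $\xi$ be an independent standard Gaussian vector, and let $\tau_l$ be the singular values of $B$. Then

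$$\mathbb Ee^{|BN|^2/2}=\mathbb Ee^{\xi^tBN}\le\mathbb Ee^{|B^t\xi|^2/2}=\prod_l(1-\tau_l^2)^{-1/2}\le e^{\|B\|_F^2},$$

because $-\frac12\log(1-u)\le u$ on $[0,\frac9{16}]$. In the second case, integrating over $N_S$ first gives $\mathbb Ee^{N^tBN}\le\mathbb Ee^{|BN|^2/2}$. ∎

Let $Q(v)=\frac12v^tJv$. When $J$ is large, $Q(N)$ need not have useful exponential moments. The next lemma replaces $Q$ by a form that has them and that still involves only products across clusters.

**Lemma 2.** *There is a quadratic form $F$, with no terms inside any cluster, such that*

$$|Q(v)-F(v)|\le v^tMv\ \text{ for all }v,\qquad\log\mathbb Ee^{\alpha F(N)}\le2\alpha^2W\ \text{ for }|\alpha|\le3.$$

**Proof.** Let $S$ contain each cluster independently with probability $\frac12$, and put $B_S=P_SJP_{S^c}$. Then

$$Q(v)=2\,\mathbb E_S\,v^tB_Sv,\qquad\mathbb E_S\|B_S\|_F^2=W/2.$$

Take a singular value decomposition $B_S=\sum_l\tau_lu_l\tilde u_l^t$ with all $\tau_l>0$, and let $L_S$ be the sum of the terms with $\tau_l\le\frac18$. The $u_l$ are supported on $S$ and the $\tilde u_l$ on $S^c$, so $L_S=P_SL_SP_{S^c}$. Hence

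$$F(v)=2\,\mathbb E_S\,v^tL_Sv$$

has no terms inside a cluster.

Each discarded singular value satisfies $\tau_l\le8\tau_l^2$. Therefore

$$|v^t(B_S-L_S)v|\le4\sum_l\tau_l^2\big[(u_l^tv)^2+(\tilde u_l^tv)^2\big]=4\,v^t(B_SB_S^t+B_S^tB_S)v.\tag{8}$$

The $(a,a')$ cluster block of $B_SB_S^t$ is the sum of $J_{ae}J_{ea'}$ over clusters $e\notin\{a,a'\}$, each term being present when $a,a'$ are in $S$ and $e$ is not. This event has probability $\frac18$ if $a\ne a'$ and $\frac14$ if $a=a'$. So $\mathbb E_SB_SB_S^t=(J^2+D)/8$, and by symmetry the same holds for $B_S^tB_S$. Averaging (8) and multiplying by 2 proves the first claim.

For $|\alpha|\le3$ we have $\|2\alpha L_S\|\le\frac34$. Hölder's inequality and Lemma 1 give

$$\log\mathbb Ee^{\alpha F(N)}\le\mathbb E_S\log\mathbb Ee^{2\alpha N^tL_SN}\le4\alpha^2\,\mathbb E_S\|B_S\|_F^2=2\alpha^2W.\qquad∎$$

**Proof of Theorem 1.** Fix $y$, and write $p=p_y$, $q=q_y$, $\Delta=\Delta(q,p)$, $b=\langle z\rangle_q$ and $b_p=\langle z\rangle_p$. Since $Q(\phi)=Q(z)+\phi^tJ\hat\phi-Q(\hat\phi)$, equations (1) and (3) give

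$$\log(p/q)=Q(z)+R+2b^tMz+\text{const}.$$

This is bounded, so $\Delta$ is finite. Taking the difference of its expectations under $p$ and $q$,

$$\begin{aligned}\Delta&=\langle Q(z)+R\rangle_p-\langle Q(z)+R\rangle_q+2b^tM(b_p-b)\\&\le\langle Q(z)+z^tMz+R\rangle_p-\langle Q(z)+R\rangle_q-b^tMb.\end{aligned}$$

Here we used $2b^tMb_p\le b^tMb+b_p^tMb_p$ and $b_p^tMb_p\le\langle z^tMz\rangle_p$.

The clusters are independent under $q$, and neither $Q$ nor $F$ has terms inside a cluster. Hence, by Lemma 2,

$$\langle Q(z)\rangle_q+b^tMb=Q(b)+b^tMb\ge F(b)=\langle F(z)\rangle_q.$$

The Gibbs variational inequality gives

$$-2\langle F(z)+R\rangle_q\le\mathrm{KL}(q\|p)+\log\langle e^{-2F(z)-2R}\rangle_p.$$

Combining the last three displays with $\mathrm{KL}(q\|p)\le\Delta$, we obtain

$$\Delta\le2\langle Q(z)+z^tMz+R\rangle_p+\log\langle e^{-2F(z)-2R}\rangle_p.\tag{9}$$

The right side no longer involves $q$.

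The two occurrences of $R$ together contribute at most $2\omega$. Also $\mathbb EQ(N)=0$ and $\mathbb EN^tMN\le\operatorname{tr}M=8W$. By (7), Jensen's inequality and Lemma 2,

$$\mathbb E\Delta\le16W+\log\mathbb Ee^{-2F(N)}+2\omega\le24W+2\omega.$$

For the tail bound, let $\mu=\|M\|\le4\|J\|^2$. If $\mu=0$, then (9) gives $\Delta\le2\omega$. Otherwise, using $Q(z)\le F(z)+z^tMz$ and Jensen's inequality in (9),

$$\Delta\le\log\langle e^{2F(z)}\rangle_p+\log\langle e^{-2F(z)}\rangle_p+16\mu\log\langle e^{z^tMz/(4\mu)}\rangle_p+2\omega.$$

By (7), the three averages have expectations at most $e^{8W}$, $e^{8W}$ and $e^{4W/\mu}$. The last bound is Lemma 1 with $B=(M/2\mu)^{1/2}$. By Markov's inequality, each exceeds $e^t$ times its bound with probability at most $e^{-t}$. Outside these events, $\Delta\le80W+(2+16\mu)t+2\omega$. ∎

## B Proof of the lower bound

Put $\delta=e^{-3\lambda}/s$ and $\gamma=\delta^2/(1+\lambda)$, so that $c=\gamma^2/(4s^2)$. We use the inequality $|\operatorname{Cov}(f,g)|\le\frac14\operatorname{osc}f\operatorname{osc}g$.

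**Lemma 3.** *Let $r$ be a pairwise model with $\sum_j\max|\theta_{ij}|\le\lambda$ for all $i$, whose single-site conditional probabilities are all at least $\delta$. For any functions $u_i$,*

$$\operatorname{Var}_r\Big(\sum_iu_i(x_i)\Big)\ge\gamma\sum_i(\operatorname{osc}u_i)^2.$$

**Proof.** Let $o_i=\operatorname{osc}u_i$. Let $g_i$ be the conditional mean of $u_i$ given the other variables $x_{-i}$, and put $\zeta_i=u_i-g_i$. Then $\zeta_i$ is orthogonal to every function of $x_{-i}$, and $\delta o_i^2/2\le\langle\zeta_i^2\rangle\le o_i^2/4$. Consequently

$$\operatorname{Cov}\Big(\sum_iu_i,\sum_i\zeta_i\Big)=\sum_i\langle\zeta_i^2\rangle\ge\frac\delta2\sum_io_i^2.$$

For $j\ne i$, changing $x_i$ changes the conditional log-weights of $x_j$ by a function of oscillation at most $4\max|\theta_{ij}|$. Interpolating linearly between the log-weights and using the covariance inequality, we see that $g_j$ changes by at most $o_j\max|\theta_{ij}|$. Hence

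$$|\langle\zeta_i\zeta_j\rangle|=|\langle\operatorname{Cov}(u_i,g_j\mid x_{-i})\rangle|\le\tfrac14o_io_j\max|\theta_{ij}|.$$

It follows that $\operatorname{Var}(\sum_i\zeta_i)\le\frac14(1+\lambda)\sum_io_i^2$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.** *Let $A,B\subseteq U$ be disjoint. If $x_A$ and $x_B$ are independent under $q$ given the remaining variables, then*

$$\mathrm{KL}(q\|p_y)\ge2c\sum_{i\in A,\,j\in B}\|\theta_{ij}\|_F^2.$$

**Proof.** We may assume that the divergence is finite. By the chain rule, it suffices to fix the remaining variables and bound the divergence of any product $r=r_A\otimes r_B$ from the conditional $p'$ of $p_y$. Take a minimizing $r$, which exists by compactness. Optimality in each factor gives $r_A\propto\exp\langle\log p'\rangle_{r_B}$, and likewise for $r_B$. Define

$$u_i(a)=\sum_{j\in B}\big[\theta_{ij}(a,x_j)-\langle\theta_{ij}(a,\cdot)\rangle_{r_B}\big],\qquad T=\sum_{i\in A}\big[u_i(x_i)-\langle u_i\rangle_{r_A}\big],$$

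where $u_i$ depends on $x_B$. Then $p'\propto re^T$ and $\langle T\rangle_r=0$, so $\mathrm{KL}(r\|p')=\log\langle e^T\rangle_r$.

Fix $x_B$ and tilt $r_A$ by $e^{tT}$, where $0\le t\le1$. The conditional log-weights at $i\in A$ consist of $h_i$ and, for each $j$, a convex combination of columns of $\theta_{ij}$. Their oscillation is at most $3\lambda$. So Lemma 3 applies to every such tilt, and for the same reason to $r_B$. Taylor's formula gives

$$\log\langle e^T\rangle_{r_A}=\int_0^1(1-t)\operatorname{Var}_t(T)\,dt\ge\frac\gamma2\sum_{i\in A}(\operatorname{osc}u_i)^2\ge\frac\gamma{2s}\sum_{i\in A}\sum_au_i(a)^2.$$

The last step uses $\sum_au_i(a)=0$. Lemma 3 and the centering of the rows also give

$$\langle u_i(a)^2\rangle_{r_B}\ge\frac\gamma s\sum_{j\in B}\sum_{a'}\theta_{ij}(a,a')^2.$$

Jensen's inequality over $x_B$ now proves the claim, since $\gamma^2/(2s^2)=2c$. ∎

**Proof of Theorem 2.** Assign each cluster to one of two sides by a fair coin, and let $A$ and $B$ be the nodes of $U$ on the two sides. Lemma 4 applies, and each cut pair in $U$ is separated with probability $\frac12$. Averaging proves the first bound.

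For the second, order the nodes so that each has at most $k$ earlier neighbors in $H$, as is possible when the treewidth is at most $k$. Mark nodes independently with probability $\pi=1/(k+1)$. Keep a marked node of $U$ if none of its earlier neighbors is marked. The kept nodes form an independent set of $H$, so under $q$ they are independent given the others. Two nonadjacent nodes of $U$ are both kept with probability at least $\pi^2(1-\pi)^{2k}\ge e^{-2}(k+1)^{-2}$. Split the kept nodes into $A$ and $B$ by fair coins, apply Lemma 4 and average. ∎

## C Proof of the treewidth bound

Give node $i$ the mass $\sum_{j:ij\notin H}w_{ij}$, so that the total mass is $2W(H)$. Root the tree decomposition. While the remaining nodes have mass above $1/256$, take a lowest bag whose subtree contains remaining nodes of mass above $1/256$, and do the following.

- Put the remaining nodes of that bag into a separator set $Z$.
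- For each child subtree, make its other remaining nodes one cluster.
- Remove all these nodes.

The nodes left at the end form one more cluster. Each of these clusters has mass at most $1/256$. No edge of $H$ joins two of them, because a node in a child subtree but not in the chosen bag has all its neighbors in that subtree. Every round removes mass above $1/256$, so $|Z|\le512(k+1)W(H)$. Make each node of $Z$ a singleton cluster.

Let $J$ and $W$ refer to this clustering. Let $K$ be the symmetric matrix with blocks $\sigma_i\sigma_j\theta_{ij}$ on those pairs $ij\notin H$ that lie inside a cluster, and put $W_K=\frac12\|K\|_F^2$. Each cluster block of $K$ has squared Frobenius norm at most $1/256$, and every cut edge of $H$ meets $Z$. Thus

$$\|K\|\le\tfrac1{16},\qquad W+W_K\le W(H)+|Z|\bar w.\tag{10}$$

Set $R=\frac12z^tKz$. Then $\frac12\phi^tK\phi=R+\phi^tK\hat\phi+\text{const}$, and we absorb the linear term into the singleton potentials. The posterior now has the form (1), with every $f_a$ factorizing on $H$. Hence the iterates of (3) factorize on $H$, and (9) holds.

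We have $\mathbb E\,N^tKN=0$. If $S$ is a uniformly random set of nodes, then $K=4\,\mathbb E_SP_SKP_{S^c}$. Since $12\|K\|\le\frac34$, Hölder's inequality and Lemma 1 give

$$\log\mathbb Ee^{-3N^tKN}\le144\,\mathbb E_S\|P_SKP_{S^c}\|_F^2=72W_K.$$

Take expectations in (9), and use (7), Jensen's inequality and Hölder's inequality with exponents $\frac32$ and 3:

$$\mathbb E\Delta\le16W+\tfrac23\log\mathbb Ee^{-3F(N)}+\tfrac13\log\mathbb Ee^{-3N^tKN}\le28W+24W_K.$$

Theorem 3 follows from (10). ∎

## D Proof of the autonomous inference theorem

Use indicator features, so that $w_{ij}=\sigma^4\|\theta_{ij}\|_F^2$ with $\sigma$ determined by the channel, and $\bar w\le\sigma^4s^2\lambda^2$. Let $W^*$ be the minimum of $W(H)$ over trees in case (a), and of $W(\mathcal C)$ over admissible clusterings in case (b). Enlarge $\lambda$ so that $U$ always contains every node. By Theorem 2, the corresponding optimum is $\Omega(W^*)$ for every $y'$.

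For (a), apply Theorem 3 to a maximum spanning tree. This gives $\mathbb E\Delta=O(W^*)$.

For (b), use the procedure of Section 4.2. The cut indicator of any admissible clustering is feasible for the linear program, so its value is at most $W^*$. Every ball of radius $\frac12$ has at most $2m$ nodes. Each group therefore has at most $2m$ nodes, and the last step takes $2^{O(m)}$ time per group. That step adds at most $W^*$ to the cut, since it could use the restriction of an optimal clustering.

Fix $i$ and $j$. At most $4m$ nodes lie within distance $\frac14$ of $\{i,j\}$, and we list them by increasing distance. The pair is separated in the second step only if the first ball to contain either node contains exactly one. For the $l$th listed node to be its center, two independent events must occur:

- The radius falls in an interval of length at most $d_{ij}$, which has probability at most $8d_{ij}$.
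- That node precedes the $l-1$ nodes listed before it in the random order, which has probability $1/l$.

Summing over $l$ and over pairs gives an expected squared cut of at most $(9+8\log4m)W^*$. Now apply Theorem 1.

It remains to stop the iteration. If $W^*=0$, the chosen structure has zero weight and $q^{(0)}=p_y$. Otherwise, stop once Proposition 1 guarantees $|\log(\hat q/q)|\le\epsilon=\min(1,W^*)$, where $q=q_y$. This takes polynomially many steps. The negative part of $\log(q/p)$ is at most $p/q$, so $\langle|\log(q/p)|\rangle_q\le\mathrm{KL}(q\|p)+2$. Hence

$$\mathrm{KL}(\hat q\|p)\le\epsilon+\mathrm{KL}(q\|p)+(e^\epsilon-1)(\mathrm{KL}(q\|p)+2),\qquad\mathrm{KL}(p\|\hat q)\le\mathrm{KL}(p\|q)+\epsilon.$$

So $\Delta(\hat q,p)\le e\,\Delta(q,p)+6W^*$, which changes only the constant. ∎

## E Proof of the hardness proposition

There is an $\epsilon_0>0$ for which it is NP-hard to estimate the maximum cut $\chi$ of a 3-regular graph on $\ell$ vertices to within $\epsilon_0\ell$ (Berman and Karpinski, 1999). Replace each vertex by a block of $L$ spins, so that $n=\ell L$. Couple all pairs in adjacent blocks with strength $-\beta/L$, which gives width $3\beta$. Let every observation be $+1$, so that each spin has posterior field $h=\frac12\log3$.

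In terms of the block means $m_u$, the log-weight of a configuration is

$$-\beta L\sum_{uv}m_um_v+hL\sum_um_u,$$

where the first sum is over edges. This is multilinear, so the product measure with means $m_u$ has the same expected log-weight. Its entropy is at least the logarithm of the number of configurations with those means. There are $(L+1)^\ell$ vectors of means, so $\mathrm{OPT}_1(y)\le\ell\log(L+1)$. For $L=\lceil\ell^{2/\epsilon}\rceil$ and large $\ell$, this is at most $n^\epsilon$.

Multilinearity also shows that the first term has maximum $\beta L(2\chi-3\ell/2)$. The log partition function is within $(h+\log2)n<1.3n$ of this value. Given $q$ as in the proposition, its variational lower bound can be evaluated to within 1 in polynomial time, and it is within $n$ of the log partition function. This determines $\chi$ to within $3\ell/(2\beta)$. Take $\beta=2/\epsilon_0$. ∎
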